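# Saturated automata and the size of samples for order-independent NFA learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** García, Vázquez de Parga, Álvarez and Ruiz proved that every regular language has a finite sample from which nondeterministic state merging succeeds in any order. We replace "finite" by "polynomial". If the minimal deterministic automaton has $n$ states and merging starts from the saturated automaton of the sample, then $O(n^3)$ words of length $O(n^2)$ suffice. This yields an order-independent algorithm that identifies the regular languages from polynomial time and data. The change of starting automaton is necessary: in the worst case, the universal samples of the original theorem need $2^{\Theta(4^n)}$ words, with maximum length $2^{\Theta(2^n)}$.

*Keywords:* Grammatical inference; State merging; Universal automaton; Characteristic sample

## 1. Introduction

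A state-merging learner builds an automaton for the positive examples of an unknown language and then identifies states for as long as no negative example is accepted. Two questions arise about such a learner: how much data it needs, and how the answer depends on the order of the merges.

For deterministic automata (*DFAs*), Gold [12] obtained identification from polynomial time and data, and *RPNI* [16] achieves it by merging in a fixed order. Orders that depend on the data may require exponential samples [14]. Convergence of deterministic merging in an arbitrary order was proved in [11]. Polynomial characteristic samples are known for restricted families of orders, such as the blue-fringe strategy [8,11].

For nondeterministic automata (*NFAs*), no learner has characteristic samples polynomial in the size of the smallest *NFA* [13]. It is therefore usual to measure the target by its minimal *DFA*. The *DeLeTe2* algorithm [5] infers residual automata by looking for inclusions between residuals in a prescribed order. Merging of unambiguous automata is studied in [3], and the universal automaton is learned from queries in [2].

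The closest work is that of García, Vázquez de Parga, Álvarez and Ruiz [10]. They start from the maximal automaton of the sample, which has a separate path for each positive word, and allow any consistent merge at any time. They prove that every regular language has a finite *universal sample* which, with finitely many negative words, makes every order succeed. Their *OIL* algorithm rests on this result. They give no bound on the size of the sample, and we know of no later one.

Here we prove a polynomial version of their theorem. The merges and the consistency test are unchanged, and the starting automaton still accepts exactly the positive words. We only replace it by the saturated automaton of those words. We also determine the worst-case cost of the original theorem. For a fixed alphabet and a minimal *DFA* with $n$ states, the bounds are the following.

| Starting automaton | Positive words | Longest positive word | Negative words |
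|---|---|---|---|
| Maximal [10] | finitely many | no bound given | finitely many |
| Maximal (Theorem 12) | $2^{\Theta(4^n)}$ | $2^{\Theta(2^n)}$ | $2^{2^{\Theta(4^n)}}$ |
| Saturated (Theorem 7) | $O(n^3)$ | $O(n^2)$ | $O(n^3)$ |

The first two lower bounds hold for two or more letters, and the third for three or more.

Section 2 fixes the notation. Section 3 proves the bounds in the table. Section 4 gives a learning algorithm with polynomial characteristic samples, and Section 5 contains the conclusions.

## 2. Definitions and notations

### 2.1. Languages and automata

The alphabet $A$ has $k$ letters and $\lambda$ is the empty word. Asymptotic constants may depend on $k$. Words are ordered by length and then lexicographically. For $X\subseteq A^*$ we write $\overline X=A^*\setminus X$ and $u^{-1}X=\{y: uy\in X\}$.

Automata are nondeterministic and may have several initial states. For a state $s$, the set $\mathrm{In}(s)$ consists of the labels of paths from an initial state to $s$, and $\mathrm{Out}(s)$ of the labels of paths from $s$ to a final state. In the *quotient* by a partition of the states, each block inherits the transitions and the initial and final marks of its members. Taking a quotient can only enlarge the language. In particular, merging $s$ and $s'$ causes every word of $\mathrm{In}(s)\,\mathrm{Out}(s')$ to be accepted.

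An automaton is *irreducible in $X$* if it accepts a subset of $X$ and merging any two distinct states destroys this property. An *$X$-reduct* of an automaton is a quotient that is irreducible in $X$. Thus the $X$-reducts are exactly the possible results of merging states, in any order, for as long as the language can be kept inside $X$.

Throughout, $L$ is regular and its minimal complete *DFA* has state set $Q$, initial state $q_0$ and $n=|Q|$ states. We write $q\cdot u$ for the state reached from $q$ by $u$, and $L_q$ for the language accepted from $q$.

The *universal automaton* $\mathcal U$ of $L$ has as states the intersections of residuals of $L$. A state $R$ is initial if $R\subseteq L$ and final if $\lambda\in R$, and $(R,a,R')$ is a transition if $aR'\subseteq R$. This automaton accepts $L$ and has at most $2^n$ states (see [10]).

In an automaton that accepts a subset of $L$, the *type* of a state $s$ is
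$$\tau(s)=\{q\in Q:\mathrm{Out}(s)\subseteq L_q\}.$$
The next proposition is a form of the merging criterion of [9].

**Proposition 1.** *If $L(\mathcal B)\subseteq L$ and each block of a partition $\pi$ consists of states of one type, then $L(\mathcal B/\pi)\subseteq L$.*

**Proof.** The type of an initial state contains $q_0$. If $(s,a,s')$ is a transition and $q\in\tau(s)$, then $a\,\mathrm{Out}(s')\subseteq L_q$, so $q\cdot a\in\tau(s')$. Hence any block reached by $w$ from an initial block has $q_0\cdot w$ in its type. If that block contains a final state, then $\lambda\in L_{q_0\cdot w}$, that is, $w\in L$. □

### 2.2. Grammatical inference

A *sample* of $L$ is a pair of finite sets $D_+\subseteq L$ and $D_-\subseteq\overline L$. It is *characteristic* for a learner if the learner returns an automaton for $L$ on every sample of $L$ that contains it.

For a finite set $D$, the *maximal automaton* $MA(D)$ is the disjoint union of one accepting path for each word of $D$. The *prefix tree acceptor* $PTA(D)$ is the tree-shaped automaton for $D$ whose states are the prefixes of its words. Let $G$ be any construction that gives an automaton $G(D)$ accepting $D$.

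- A finite set $D_+\subseteq L$ is *$G$-stable* if, for every finite $D$ with $D_+\subseteq D\subseteq L$, all $L$-reducts of $G(D)$ accept $L$.
- A sample $(D_+,D_-)$ is *$G$-decisive* if all $\overline{D_-}$-reducts of $G(D_+)$ accept $L$.

The *union* of a family of accepting paths is the subautomaton formed by their states and transitions, with their starting states initial and their ending states final. A set $D_+\subseteq L$ is a *universal sample* if, however one accepting path of $\mathcal U$ is chosen for each of its words, the union of these paths accepts $L$. The result that we improve reads as follows.

**Theorem 2** ([10], Proposition 11, Corollaries 13 and 17, Theorem 15). *Every regular language has a finite universal sample. Every finite universal sample is $MA$-stable and is the positive part of an $MA$-decisive sample.*

## 3. Samples for order-independent merging

### 3.1. The saturated automaton

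A state of $MA(D)$ has only one word in its left language and one in its right language, so it offers very little evidence against a wrong merge. We enlarge these languages without changing the accepted set. The construction is the saturation of Denis, Lemay and Terlutte [4], applied to the minimal automaton of the finite language $D$.

**Definition 3.** The states of the *saturated automaton* $SA(D)$ are the nonempty sets $x^{-1}D$. A state $R$ is initial if $R\subseteq D$ and final if $\lambda\in R$. There is a transition $(R,a,R')$ whenever $aR'\subseteq R$.

There is at most one state for each prefix of a word of $D$, so $SA(D)$ can be built in polynomial time.

**Proposition 4.** *In $SA(D)$ we have $\mathrm{Out}(R)=R$ and $\mathrm{In}(R)=\{u:uR\subseteq D\}$. In particular, $SA(D)$ accepts $D$.*

**Proof.** A path from $R$ to $R'$ labelled $w$ implies $wR'\subseteq R$. Conversely, suppose that $w\neq\lambda$ and $wR'\subseteq R$. The sets $v^{-1}R$, for the proper prefixes $v$ of $w$, are then states, and followed by $R'$ they form such a path.

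The first observation gives $\mathrm{Out}(R)\subseteq R$ and $\mathrm{In}(R)R\subseteq D$. The second shows that a nonempty $y\in R$ leads from $R$ to the final state $y^{-1}R$. It also shows that a nonempty $u$ with $uR\subseteq D$ leads from the initial state $D$ to $R$. The empty word is covered by the definition of initial and final states. □

Our sample is a product of a set of prefixes and a set of suffixes, like the tables of [1,12]. As in [5], the suffixes witness non-inclusions between residuals.

**Definition 5.** Let $u_q$ be the least word with $q_0\cdot u_q=q$. Let $W_p$ consist of the least word of each nonempty set among $L_p$ and $L_p\setminus L_q$, $q\in Q$. Put
$$K_0=\{u_q:q\in Q\},\qquad P_0=K_0\cup K_0A,\qquad S_0=\{\lambda\}\cup\bigcup_{p\in Q}W_p .$$

The sets $K_0$ and $P_0$ are prefix-closed, and $P_0$ has at most $kn+1$ words, each of length at most $n$.

If $ay$ is least in $L_p\setminus L_q$, then $y$ is least in $L_{p\cdot a}\setminus L_{q\cdot a}$, and likewise for $L_p$. Thus $S_0$ is suffix-closed. We have $|W_p|\le n$, and $\lambda\in W_p$ when $p$ is final, so $|S_0|\le n^2$. The words of $S_0$ are therefore shorter than $n^2$.

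By the choice of $W_p$, whenever $W_p\subseteq Y\subseteq L_p$ we have
$$Y\subseteq L_q\iff W_p\subseteq L_q\iff L_p\subseteq L_q. \tag{1}$$

**Proposition 6.** *The set $T=\bigcup_{u\in P_0}uW_{q_0\cdot u}$, which has at most $(kn+1)n$ words, is $SA$-stable and $PTA$-stable.*

**Proof.** Let $T\subseteq D\subseteq L$ with $D$ finite, and let $\mathcal B$ be an $L$-reduct of $SA(D)$ or $PTA(D)$. By Proposition 1, distinct states of $\mathcal B$ have distinct types.

Take $u\in P_0$ such that $p=q_0\cdot u$ satisfies $L_p\ne\emptyset$. Let $[u]$ be the block containing the state $u^{-1}D$ (the state $u$, in the case of the *PTA*). Since $u\in\mathrm{In}([u])$ and $uW_p\subseteq D$, we have $W_p\subseteq\mathrm{Out}([u])\subseteq L_p$. By (1), the type of $[u]$ is $\{q:L_p\subseteq L_q\}$. Hence $[u]=[u_p]$.

It follows that $\mathcal B$ has the transition $([u_p],a,[u_{p\cdot a}])$ whenever $L_{p\cdot a}\neq\emptyset$. Moreover, $[u_p]$ is final when $p$ is final, and $[\lambda]$ is initial when $L\neq\emptyset$. So $\mathcal B$ contains every accepting path of the minimal *DFA*, and it accepts $L$. □

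The negative words are the main difficulty. They must exclude every wrong quotient, and there may be exponentially many. We show that, after saturation, every pair of states of different types is kept apart by a word of the same product.

**Theorem 7.** *Let $P\supseteq P_0$ be finite and prefix-closed, and let $S\supseteq S_0$ be finite and suffix-closed. Let $(D_+,D_-)$ be a sample of $L$ with*
$$D_+=PS\cap L,\qquad D_-\supseteq PS\setminus L .$$
*Then $SA(D_+)$ has exactly one $\overline{D_-}$-reduct, and it accepts $L$. In particular, $L$ has an $SA$-decisive sample, with $SA$-stable positive part, consisting of at most $(kn+1)n^2$ words of length less than $n^2+n$.*

**Proof.** We claim that every state $R=x^{-1}D_+$ has the following two properties.

(a) If $q\notin\tau(R)$, there is $y\in R\cap S$ with $y\notin L_q$.

(b) If $q\in\tau(R)$, there is $u\in\mathrm{In}(R)\cap P$ with $u^{-1}L\subseteq L_q$.

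Suppose first that $x\in P$, and let $p=q_0\cdot x$. Then $W_p\subseteq R\cap S$ and $R\subseteq L_p$. By (1), property (a) holds with some $y\in W_p$, and (b) holds with $u=x$.

Suppose now that $x\notin P$. For $y\in R$, write $xy=uz$ with $u\in P$ and $z\in S$. As $P$ is prefix-closed, $x$ is not a prefix of $u$, so $y$ is a suffix of $z$. Thus $R\subseteq S$, which gives (a). If $q\in\tau(R)$, then $u_qR\subseteq PS\cap L=D_+$. By Proposition 4, $u_q\in\mathrm{In}(R)$, which gives (b).

Let $R$ and $R'$ have different types, say $q\in\tau(R)\setminus\tau(R')$. Take $u$ from (b) for $R$, and $y$ from (a) for $R'$. Then $uy\in PS\setminus L\subseteq D_-$, and every quotient that identifies $R$ and $R'$ accepts $uy$.

On the other hand, by Proposition 1, a quotient that identifies only states of equal type accepts no word of $D_-$. The only $\overline{D_-}$-reduct is therefore the quotient by equality of types. It accepts a subset of $L$, so it is also an $L$-reduct. Since $T\subseteq D_+$, Proposition 6 shows that it accepts $L$.

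The last assertion is the case $P=P_0$, $S=S_0$. □

**Corollary 8.** *For every $\ell\ge n^2+n-1$, the sample of all words of length at most $\ell$ is $SA$-decisive.*

**Proof.** Take $P=A^{\le n}$ and $S=A^{\le \ell-n}$. □

### 3.2. The maximal automaton

We now show that no such bounds hold for $MA$. Say that a finite set $D$ *covers* $\mathcal B$ if one accepting path can be chosen for each word of $D$ so that the union of these paths is $\mathcal B$. This is structural completeness in the sense of [6]. Mapping each path of $MA(D)$ onto the chosen path shows that $\mathcal B$ is then isomorphic to a quotient of $MA(D)$. Every finite set between $D$ and $L(\mathcal B)$ also covers $\mathcal B$.

**Proposition 9.** *Let $\mathcal B$ be irreducible in $L$ and covered by a finite set $D$, with $L(\mathcal B)\neq L$. Then every $MA$-stable set for $L$ meets $L\setminus L(\mathcal B)$.*

**Proof.** If $D_+\subseteq L(\mathcal B)$, then $D_+\cup D$ covers $\mathcal B$. So $MA(D_+\cup D)$ has an $L$-reduct that does not accept $L$. □

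Let $a,b\in A$ be distinct and let $m\ge 9$. We use the language $L_m=A^*\setminus\{a^m\}$, whose minimal *DFA* has $m+2$ states. Let $h$ be the injective morphism with $h(0)=b$ and $h(1)=ab$. The next proposition hides an arbitrary automaton of exponential size in an automaton irreducible in $L_m$.

**Proposition 10.** *Let $\mathcal C$ be an NFA over $\{0,1\}$ with at most $2^{m-5}$ states. There is an automaton $\mathcal B$, irreducible in $L_m$ and covered by words of length $O(4^m)$, such that*
$$L_m\setminus L(\mathcal B)=\{h(w),\,h(w)a : w\in\{0,1\}^+\setminus L(\mathcal C)\}.$$

**Proof.** The states are the bit strings $s=s_0s_1\cdots s_m$. A state is initial if $s_0=1$ and final if $s_m=0$. The $a$-transitions form a de Bruijn graph: they lead from $s$ to $0s_0\cdots s_{m-1}$ and to $1s_0\cdots s_{m-1}$. Write $\mathbf 1=1^{m+1}$ and $\mathbf 0=0^{m+1}$. Both states have an $a$-loop, and $a^{m+1}$ leads from any state to any state. For $0\le i\le m$,
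$$a^i\in\mathrm{In}(s)\iff s_i=1,\qquad a^{m-i}\in\mathrm{Out}(s)\iff s_i=0. \tag{2}$$
Hence $a^j$ is accepted exactly when $j\neq m$. Two distinct states differ in some bit, so by (2) merging them causes $a^m$ to be accepted. Whatever transitions on other letters we add, the automaton will be irreducible in $L_m$.

Give the states $p$ of $\mathcal C$ distinct codes $\kappa_p\in\{0,1\}^{m-5}$. Let the bit $\iota_p$ be $1$ exactly when $p$ is initial, and let the bit $\varphi_p$ be $0$ exactly when $p$ is final. Define
$$\langle p\rangle=\iota_p\,010\,\kappa_p\,\varphi_p\varphi_p,\qquad \langle p\rangle'=0\,\iota_p\,010\,\kappa_p\,\varphi_p,\qquad g=001^{m-1},\qquad g'=0^{m-1}11 .$$
Add the following transitions:

- loops on every letter at $\mathbf 1$ and at $\mathbf 0$;
- $(\mathbf 1,c,\mathbf 0)$ for each letter $c\notin\{a,b\}$;
- $(g,b,\mathbf 0)$ and $(\mathbf 1,b,g')$;
- $(\langle p\rangle,b,\langle q\rangle)$ for each transition $(p,0,q)$ of $\mathcal C$;
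- $(\langle p\rangle',b,\langle q\rangle)$ for each transition $(p,1,q)$ of $\mathcal C$.

The word $aa$ leads from $\mathbf 1$ to $g$ and from $g'$ to $\mathbf 0$. So $\mathcal B$ accepts every word containing $aab$, $baa$ or a letter outside $\{a,b\}$. Apart from the powers of $a$, the remaining words are $h(w)$ and $h(w)a$ with $w\ne\lambda$. We show that each of them is accepted exactly when $w\in L(\mathcal C)$.

Call a state a *source* if a $b$-transition leaves it. Every source is one of $\mathbf 1,\mathbf 0,g,\langle p\rangle,\langle p\rangle'$. The bits $s_2s_3$ are

- $10$ for $\langle p\rangle$;
- $01$ for the $a$-successors of $\langle p\rangle$;
- $11$ for $g$, $\mathbf 1$ and the $a$-successors of $\mathbf 1$;
- $00$ for $\mathbf 0$, $g'$ and the $a$-successors of $g'$.

Comparing the strings within each group gives three facts. No $a$-successor of $\langle p\rangle$ other than $\langle p\rangle'$ is a source. No $a$-successor of $\mathbf 1$ other than $\mathbf 1$ is a source. Neither $g'$ nor its $a$-successors are sources.

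Consider an accepting path for $h(w)$ or $h(w)a$. Its first $b$ is preceded by $\lambda$ or $a$, so by (2) it is not read from $\mathbf 0$ or $g$. If it were read from $\mathbf 1$, the last $b$ would end in $\mathbf 1$ or $g'$. This is impossible, since by (2) these states accept neither $\lambda$ nor $a$.

By (2) again, the first $b$ is therefore read from $\langle p\rangle$ if $w$ begins with $0$, and from $\langle p\rangle'$ if $w$ begins with $1$, where in both cases $p$ is initial. From then on, the path follows a path of $\mathcal C$ labelled $w$, and after $h(w)$ it is in some state $\langle q\rangle$. This state accepts $\lambda$, and likewise $a$, exactly when $q$ is final. Hence $w\in L(\mathcal C)$. Conversely, an accepting path of $\mathcal C$ for $w$ gives accepting paths for both words.

Finally, $\mathcal B$ has $O(4^m)$ transitions, initial marks and final marks. Using $a$-paths from $\mathbf 1$ and to $\mathbf 0$, each of these items can be placed on an accepting path of any length at least $2m+3$. Choosing a different length for each item gives the required cover. □

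We apply this to two families of automata. The first uses the classical idea of detecting errors in a counter [7,15]. The second uses the standard device of cycles of coprime lengths.

**Proposition 11.** *Let $r\ge 2$ and $\mu=r(r+1)$.*

1. *Some NFA over $\{0,1\}$ with $O(r)$ states rejects at least one word, and rejects only words longer than $2^r$.*
2. *For each $v\in\{0,1\}^\mu$, some NFA with $4r+2$ states rejects exactly $v^*$.*

**Proof.** (1) Define an infinite word $\xi$ made of blocks, each consisting of $\#$ followed by $r$ pairs (digit, carry). The first block is $\#(0,0)^r$. A later letter is $\#$ if the letter $r+1$ places earlier is $\#$. Otherwise it is $(d+e \bmod 2,\ de)$. Here $d$ is the digit $r+1$ places earlier, and $e$ is the carry of the preceding letter, taken as $1$ if that letter is $\#$.

The blocks count in binary, so the factor $(0,1)\#$ first occurs after $2^r$ increments. Let $Z$ be the nonempty set of prefixes of $\xi$ that end in $(0,1)\#$. A word lies outside $Z$ exactly when it has the wrong ending, has a wrong letter among its first $r+1$, or violates the rule at some later place. An *NFA* checks each condition with $O(r)$ states, in the last case by guessing the place. Now code each of the five letters by three bits, and also accept all binary words that are not codings. This multiplies the number of states by a constant.

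(2) Write $v=v_0\cdots v_{\mu-1}$. Two cycles, of lengths $r$ and $r+1$, accept the words whose length is not a multiple of $\mu$. Add two more cycles $\mathbb Z_r$ and $\mathbb Z_{r+1}$, which advance on both letters. Among their states, only $0\in\mathbb Z_r$ is initial and only $0\in\mathbb Z_{r+1}$ is final. For $0\le j<\mu$, add a transition labelled $1-v_j$ from $j\in\mathbb Z_r$ to $j+1\in\mathbb Z_{r+1}$.

Suppose that $\mu$ divides $|w|$. An accepting path can use the $j$-th added transition at position $i$ of $w$ (counted from $0$) exactly when $w_i\neq v_j$ and $i\equiv j$ modulo both $r$ and $r+1$. So $w$ is accepted exactly when $w\notin v^*$. □

**Theorem 12.** *Fix an alphabet with $k\geq 2$ letters.*

1. *Every language whose minimal DFA has $n$ states has a universal sample of $2^{O(4^n)}$ words of length $2^{O(2^n)}$. This sample is made $MA$-decisive by $2^{2^{O(4^n)}}$ negative words.*
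2. *For all large $n$, there is such a language for which every $MA$-stable set, and hence every universal sample, has $2^{\Omega(4^n)}$ words and contains a word of length $2^{\Omega(2^n)}$. For some $\ell=2^{\Omega(2^n)}$, even the sample of all words of length at most $\ell$ is not $MA$-decisive.*
3. *If $k\ge3$, then for all large $n$ there is such a language for which every $MA$-decisive sample with $MA$-stable positive part has $2^{2^{\Omega(4^n)}}$ negative words.*

**Proof.** (1) Let $N=2^n$. The automaton $\mathcal U$ has at most $2^{kN^2+3N}$ subautomata. For each subautomaton $\mathcal B$ with $L(\mathcal B)\neq L$, put a shortest word of $L\setminus L(\mathcal B)$ into $D_+$. By the subset and product constructions, its length is less than $n2^N$. Any subautomaton that accepts all of $D_+$ accepts $L$, so $D_+$ is universal.

The automaton $MA(D_+)$ has $t=2^{O(4^n)}$ states. Let $D_-$ consist of all words of $\overline L$ shorter than $nt$. By the product construction, a quotient that accepts a word of $\overline L$ accepts a word of $D_-$. Thus every $\overline{D_-}$-reduct is an $L$-reduct, and it accepts $L$ by Theorem 2.

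(2) Take $L_m$ with $m=n-2$. Apply Proposition 10 to the automaton of Proposition 11(1), choosing $r=\Omega(2^m)$ so that it has at most $2^{m-5}$ states. By Proposition 9, every $MA$-stable set contains a word longer than $\ell=2^r$.

For large $m$, the set $L_m\cap A^{\le\ell}$ contains the cover of $\mathcal B$ and is contained in $L(\mathcal B)$, so it covers $\mathcal B$. As $\mathcal B$ is irreducible in $L_m=\overline{\{a^m\}}$, the sample of all words of length at most $\ell$ is not $MA$-decisive.

Next take $r=2^{m-7}-1$ in Proposition 11(2). By Propositions 9 and 10, an $MA$-stable set meets each of the sets
$$H_v=\{h(w),\,h(w)a:w\in v^+\},\qquad v\in\{0,1\}^\mu .$$
These sets are pairwise disjoint, and there are $2^\mu=2^{\Omega(4^n)}$ of them.

(3) Let $\Gamma=\{a,b\}$, let $c$ be a third letter, and put
$$L=(\Gamma^*\setminus\{a^m\})\cup c\Gamma^*\cup\Gamma^*c .$$
Its distinct residuals are those by $\lambda,a,\dots,a^m,b,c,ac$ and $cc$, so we take $m=n-5$. Let $(D_+,D_-)$ be $MA$-decisive, with $D_+$ $MA$-stable.

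*First, $D_+$ meets every $H_v$.* Take the automaton $\mathcal B$ over $\Gamma$ used for $v$ in part (2). Add an initial state $\alpha$, final states $\beta$ and $\omega$, transitions $(\alpha,c,\beta)$ and $(\mathbf 1,c,\omega)$, and loops on $a$ and $b$ at $\beta$. The result accepts $L\setminus H_v$.

It is irreducible in $L$, because every merge causes a word outside $L$ to be accepted:

- two old states give $a^m$;
- an old state and $\alpha$ give $a^{m+1}ca$;
- an old state and $\beta$ or $\omega$ give $ca^{m+1}c$;
- $\alpha$ and $\beta$ or $\omega$ give $cc$;
- $\beta$ and $\omega$ give $aca$.

Each transition and mark lies on arbitrarily long accepting paths, so a finite cover exists and Proposition 9 applies.

*Second, $D_+$ contains distinct words $cx$ and $yc$ with $x,y\in\Gamma^*$.* Some quotient of $MA(D_+)$ accepts $L$. Fix accepting paths for $ca$ and $ac$ in it. The $c$-transition used for $ca$ comes from a word $zcx\in D_+$. Then $zca$ is accepted, so $z=\lambda$. Symmetrically, the $c$-transition used for $ac$ comes from a word $yc\in D_+$. If the two words were equal, the two transitions would coincide and $aca$ would be accepted.

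*Third, we count the negative words.* Choose one word of $D_+$ from each $H_v$ such that $v$ begins with $0010$. This gives $J=2^{\mu-4}$ distinct words $z_1,\dots,z_J$, all beginning with $bbabb$. Number the states on each path of $MA(D_+)$ from $0$.

Fix $e\in\{0,1\}^J$. On the path of $z_i$, define the *entry* and *exit* to be states $1$ and $2$ if $e_i=0$, and states $2$ and $4$ if $e_i=1$. The label between them is $h(e_i)$. Now merge

- the state after $c$ on the path of $cx$ with the entry of $z_1$;
- the exit of $z_i$ with the entry of $z_{i+1}$, for $i<J$;
- the exit of $z_J$ with the state before $c$ on the path of $yc$.

The joined paths form a tree when directions are ignored. Hence $c\,h(e)\,c$ is the only accepted word with more than one $c$. In an accepted word with one $c$, that letter is first or last, so the word is in $L$.

An accepting path labelled $a^m$ cannot use a transition of any $z_i$. Indeed, state $3$ is not final and can only be left by $b$, and the states from $5$ on can only be reached through a $b$. Such a path would therefore lie in one of the other original paths, which remain pairwise disjoint and keep their marks. This is impossible because $a^m\notin D_+$.

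So $c\,h(e)\,c$ is the only word outside $L$ accepted by this quotient. If it were not in $D_-$, further merges would lead to a $\overline{D_-}$-reduct that accepts it, contradicting decisiveness. Therefore $|D_-|\ge 2^J=2^{2^{\Omega(4^n)}}$. □

## 4. An order-independent algorithm with polynomial characteristic samples

A characteristic sample must tolerate arbitrary additional examples. No learner achieves this for all orders by a single round of merging on an automaton that accepts exactly $D_+$. The following argument generalizes Example 19 of [10].

Take any sample of $(aa)^*$ and add $a^{2t}$, where $t-1$ exceeds all previous lengths. Merge the states reached after $t$ and $t+1$ letters on an accepting path of the new word. Their left languages are $\{a^t\}$ and $\{a^{t+1}\}$, so all newly accepted words have length at least $t$. The merge is thus consistent, and yet $a^{2t-1}$ is accepted.

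Our algorithm therefore uses two rounds. The words for the first round are selected by Gold's method of finding distinguishable prefixes [12]. Two words $u,v$ are *separated* if, for some $y$, one of $uy,vy$ is in $D_+$ and the other is in $D_-$.

**Algorithm 1.**

**Require:** Disjoint finite sets $D_+$ and $D_-$.

**Ensure:** An automaton that accepts all of $D_+$ and is irreducible in $\overline{D_-}$.

1. Set $K=\{\lambda\}$. While some word of $KA$ is separated from every word of $K$, add the least such word to $K$.
2. Let $S$ consist of $\lambda$ and the least word of each nonempty set $u^{-1}D_+$ and $u^{-1}D_+\cap v^{-1}D_-$, for $u,v\in K$. Set $E=D_+\cap(K\cup KA)S$.
3. Merge states of $SA(E)$, **in any order**, until a $\overline{D_-}$-reduct $\mathcal B$ is obtained.
4. Form the disjoint union of $\mathcal B$ and $SA(D_+\setminus L(\mathcal B))$. Merge its states, **in any order**, and return the resulting $\overline{D_-}$-reduct.

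The orders may depend on the data and on the earlier merges, and they may be chosen by an adversary.

### 4.1. Example of a run

Let $L=a^*+b^*$. Then $K_0=\{\lambda,a,b,ab\}$ and $S_0=\{\lambda,a,b\}$. Suppose that the input consists of the labelled words of $P_0S_0$ and the positive word $b^4$. Steps 1 and 2 give $E=\{\lambda,a,a^2,a^3,b,b^2,b^3\}$. The states of $SA(E)$ are
$$E,\quad\{\lambda,a,a^2\},\quad\{\lambda,a\},\quad\{\lambda,b,b^2\},\quad\{\lambda,b\},\quad\{\lambda\}.$$

The negative words $ab$ and $ba$ forbid all merges except two: the second state with the third, and the fourth with the fifth. These merges create an $a$-loop and a $b$-loop, and the resulting automaton accepts $L$. It accepts $b^4$, so Step 4 changes nothing.

### 4.2. Convergence and complexity

**Theorem 13.** *Algorithm 1 returns a consistent automaton in polynomial time, not counting the time spent choosing the orders. On all samples of $L$ that label every word of $P_0S_0$, and for all orders, it returns the same automaton, which accepts $L$. It therefore identifies the regular languages in the limit, with a characteristic sample of at most $(kn+1)n^2$ words of length less than $n^2+n$.*

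**Proof.** Consistency follows from Proposition 4 and Step 4. Each word added in Step 1 is a prefix of an input word, so Steps 1 and 2 take polynomial time. The automata of Steps 3 and 4 have linearly many states. A rejected merge stays inconsistent after further merges, so quadratically many consistency tests suffice. Each test takes polynomial time.

Suppose that $P_0S_0$ is labelled. Then two words of $P_0$ are separated exactly when they lead to different states of the minimal *DFA*.

We show by induction that $K$ is always an initial segment of $K_0$. If $K\neq K_0$, let $u$ be the least word of $K_0\setminus K$. Its longest proper prefix lies in $K$, so $u$ is a candidate in Step 1. Any candidate $v$ leads to a state not represented in $K$, so $v\ge u_{q_0\cdot v}\ge u$. Hence $u$ is the word added. When $K=K_0$, there is no candidate and the loop stops.

The set $u_p^{-1}D_+\cap u_q^{-1}D_-$ is contained in $L_p\setminus L_q$, and it contains the least word of that difference if there is one. The same holds for $u_p^{-1}D_+$ and $L_p$. Thus $S=S_0$ and $E=P_0S_0\cap L$.

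By Theorem 7 and its proof, Step 3 yields the quotient of $SA(E)$ by equality of types, and this quotient accepts $L$. It accepts all of $D_+$ and is irreducible in $\overline{D_-}$, so Step 4 returns it unchanged. □

## 5. Conclusions

Nondeterministic merging in a completely free order is compatible with polynomial time and data, provided the starting automaton is chosen well. With the saturated automaton, the words shorter than $n^2+n$ force every order to succeed. With the maximal automaton, all words up to a doubly exponential length may fail to do so, even when the target is the complement of a single word.

The bounds of Theorem 12 are tight up to a constant factor in the terms $4^n$ and $2^n$. We do not claim that the polynomial in Theorem 7 is optimal. Also, the automaton obtained on convergence contains the useful part of the minimal *DFA*, so the method gives no saving in states. We leave open whether unrestricted merging can combine polynomial data with outputs smaller than the minimal *DFA*.

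## References

[1] D. Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987) 87–106.

[2] J. Björklund, H. Fernau, A. Kasprzik, Polynomial inference of universal automata from membership and equivalence queries, Information and Computation 246 (2016) 3–19.

[3] F. Coste, D. Fredouille, Unambiguous automata inference by means of state-merging methods, in: LNAI, vol. 2837, Springer, 2003, pp. 60–71.

[4] F. Denis, A. Lemay, A. Terlutte, Residual finite state automata, in: LNCS, vol. 2010, Springer, 2001, pp. 144–157.

[5] F. Denis, A. Lemay, A. Terlutte, Learning regular languages using RFSAs, Theoretical Computer Science 313 (2004) 267–294.

[6] P. Dupont, L. Miclet, E. Vidal, What is the search space of the regular inference?, in: LNAI, vol. 862, Springer, 1994, pp. 25–37.

[7] K. Ellul, B. Krawetz, J. Shallit, M. Wang, Regular expressions: new results and open problems, Journal of Automata, Languages and Combinatorics 10 (2005) 407–437.

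[8] P. García, D. López, M. Vázquez de Parga, Polynomial characteristic sets for DFA identification, Theoretical Computer Science 448 (2012) 41–46.

[9] P. García, M. Vázquez de Parga, A note about mergible states in large NFA, Bulletin of the EATCS 87 (2005) 181–184.

[10] P. García, M. Vázquez de Parga, G.I. Álvarez, J. Ruiz, Universal automata and NFA learning, Theoretical Computer Science 407 (2008) 192–202.

[11] P. García, M. Vázquez de Parga, D. López, J. Ruiz, Learning automata teams, in: LNAI, vol. 6339, Springer, 2010, pp. 52–65.

[12] E.M. Gold, Complexity of automaton identification from given data, Information and Control 37 (1978) 302–320.

[13] C. de la Higuera, Characteristic sets for polynomial grammatical inference, Machine Learning 27 (1997) 125–138.

[14] C. de la Higuera, J. Oncina, E. Vidal, Identification of DFA: data-dependent versus data-independent algorithms, in: LNAI, vol. 1147, Springer, 1996, pp. 313–325.

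[15] A.R. Meyer, L.J. Stockmeyer, The equivalence problem for regular expressions with squaring requires exponential space, in: 13th Symposium on Switching and Automata Theory, 1972, pp. 125–129.

[16] J. Oncina, P. García, Inferring regular languages in polynomial updated time, in: Pattern Recognition and Image Analysis, World Scientific, 1992, pp. 49–61.
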